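\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\LP}{\operatorname{LP}}

\begin{document}

\title[Unique optima beyond the Plotkin range]{Unique Optima of the Delsarte Linear Program beyond the Plotkin Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li proved that the Delsarte linear program for binary codes of length $n$ and minimal distance $d$ has a unique optimum if $d>n/2$ or $d\le 2$. We prove uniqueness if $d\ge n/2-cn^{2/3}$, for an absolute constant $c>0$, or if $d\le 4$. The bound $4$ cannot be raised: for $d=5$, uniqueness fails for a positive proportion of lengths. When $d$ is even, we show that every optimum is supported on even distances. Hence the symmetry and parity phenomena, which Li established for at least one optimum of such a program, hold for all of its optima. We deduce that, for even $d$, the dual program has a unique optimum only when $n=d=2$.
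\end{abstract}

\maketitle

\section{Introduction}

A binary code of length $n$ is a subset of $\{0,1\}^n$, and the number of errors it can correct is governed by the least Hamming distance between two of its words. A central problem of coding theory is to find how large a code can be when that distance must be at least $d$. Delsarte \cite{Del} obtained an upper bound by retaining only the average number $A_i$ of codewords at each distance $i$ from a codeword.

To state his bound, define the \emph{Krawtchouk polynomials} $K_j(i)=K_j(i;n)$ by
\begin{equation}\label{eq:gen}
\sum_j K_j(i;n)z^j=(1-z)^i(1+z)^{n-i}.
\end{equation}
Following Li \cite{Li}, the \emph{Krawtchouk decomposition} of a vector $A=(A_0,\dots,A_n)$ is the vector $b$ with
\[ b_j=\binom nj^{-1}\sum_{i=0}^nA_iK_j(i). \]
For $1\le d\le n$, an $(n,d)$ \emph{quasicode} is a vector $A\ge0$ with $A_0=1$, with $A_i=0$ for $0<i<d$, and with $b\ge0$. It is \emph{even} if $A_i=0$ for all odd $i$, or equivalently if $b_j=b_{n-j}$ for all $j$. The $(n,d)$ \emph{Delsarte linear program} maximizes $|A|=\sum_iA_i=b_0$ over all $(n,d)$ quasicodes, and its value $\LP(n,d)$ bounds the size of a code. The dual program is
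\begin{align*}
\min\quad&\sum_{j=0}^nc_j\binom nj\\
\text{such that}\quad&\sum_{j=0}^nc_jK_j(i)\le0\quad\text{for }d\le i\le n,\\
&c_0=1,\quad c_1,\dots,c_n\ge0.
\end{align*}

Li \cite{Li} showed that the primal optimum is unique if $d\le2$ or if $2\lceil d/2\rceil>n-d$, which is essentially the Plotkin range $d>n/2$. By computer he found that it is not unique for $(17,5)$, $(21,5)$ and $(23,5)$. He decided uniqueness for the dual when $d\in\{1,2,n-1,n\}$, and asked for which pairs each program has a unique optimum \cite[Question 3.9]{Li}. For even $d$ he also proved that some optimum is even (the \emph{symmetry phenomenon}), and that its decomposition truncates to that of an optimum for $(n-1,d-1)$ (the \emph{parity phenomenon}).

Our main result, Theorem~\ref{thm:main}, is that the optimum is unique whenever
\[ d\ge n/2-cn^{2/3}, \]
where $c>0$ is an absolute constant that we do not compute. The proof solves the program exactly in this range, in terms of a quadrature formula on the even distances. At the other end, we prove uniqueness for $d=3$ and $d=4$ at every length (Theorem~\ref{thm:four}). For $d=5$ we prove non-uniqueness on a set of lengths with lower density at least $1/4$ among the odd integers (Theorem~\ref{thm:five}). For even $d$ and all $n$, we show that the symmetry and parity phenomena hold for \emph{every} $(n,d)$ optimum (Theorems~\ref{thm:even} and~\ref{thm:fibre}), and we answer Li's question about the dual (Theorem~\ref{thm:dual}).

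Much is known about bounds just outside the Plotkin range; see Tiet\"av\"ainen \cite{Tie}, Krasikov and Litsyn \cite{KL}, and Levenshtein \cite{Lev}. The closest work to our main theorem is by Boyvalenkov, Danev and Stoyanova \cite{BDS}, who replace each double zero of Levenshtein's polynomial by two adjacent distances. They prove that the result is dual feasible in degree three, and give numerical evidence of optimality. Our dual polynomial has the same shape, with adjacent \emph{even} distances. Its degree is unbounded, and we prove both dual and primal feasibility. Guruswami and Riazanov \cite{GR} solved a related program, for almost-balanced codes, in a range where $n-2d<\sqrt n$. For small distances, linear programming bounds go back to Best and Brouwer \cite{BB} and Roos and de Vroedt \cite{RV}, and Liu \cite{Liu} has computed $\LP(n,6)$ for even $n\ge18$. We claim no novelty for the optimal values with $d\le6$. Salmon \cite{Sal} recently determined the exponential growth rate of the Delsarte bound, which does not decide uniqueness.

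Section~\ref{sec:prelim} collects estimates for Krawtchouk polynomials. Section~\ref{sec:decomp} proves the structural results, which reduce uniqueness to a question about even quasicodes. Section~\ref{sec:unique} proves the uniqueness theorems, and Section~\ref{sec:non} treats non-uniqueness.

\section{Preliminaries on Krawtchouk polynomials}\label{sec:prelim}

We use the variable $x=n-2i$. Let $\phi_j$ be the polynomial of degree $j$ with $\phi_j(n-2i)=K_j(i)/\binom nj$. The standard identities \cite[Ch.~5]{MS} say that $\phi_j$ has the parity of $j$, that $|\phi_j(n-2i)|\le\phi_j(n)=1$, and that
\begin{gather}
\phi_j(n-2i)=\phi_i(n-2j),\qquad \phi_{n-j}(n-2i)=(-1)^i\phi_j(n-2i),\label{eq:recip}\\
x\phi_j=(n-j)\phi_{j+1}+j\phi_{j-1}.\label{eq:rec}
\end{gather}
Let $N=2\lceil n/2\rceil$. By \eqref{eq:gen}, $\phi_{2h}(N-n)=(-1)^h\prod_{t=1}^h\frac{2t-1}{N-2t+1}$. The absolute value is log-convex in $h$, and equals $1/(N-1)$ at $h=1$ and $h=N/2-1$. Hence, for even $i$ with $0<i<n$,
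\begin{equation}\label{eq:centre}
|\phi_i(0)|\le\frac1{n-1}\quad(n\text{ even}),\qquad |\phi_i(1)|\le\frac1n\quad(n\text{ odd}).
\end{equation}
When $n$ and $i$ are even, \eqref{eq:gen} also gives $\phi_i(2)=(1-2i/n)\phi_i(0)$.

Write $\av g=2^{-n}\sum_i\binom nig(n-2i)$ and $\|g\|^2=\av{g^2}$, and put
\[ \Lambda=\{n-2i: 0\le i\le n,\ i\text{ even}\}. \]
If $\deg g<n$, then $\av g$ is also the average of $g$ over $\Lambda$ with weights $2^{1-n}\binom ni$. The polynomials $p_j=\binom nj^{1/2}\phi_j$ are orthonormal and satisfy
\[ xp_j=a_{j+1}p_{j+1}+a_jp_{j-1},\qquad a_j=\sqrt{j(n-j+1)}. \]
We write $g_j=\av{gp_j}$ for the coefficients of a polynomial $g$ in this basis.

In the next two lemmas $n$ is large, $1\le k\le\sqrt n$, and
\[ R=\sqrt{nk},\qquad \delta=R/n=\sqrt{k/n}. \]

\begin{lemma}\label{lem:shift}
If $\deg g\le k+2$, then $\|xg\|=O(R)\|g\|$ and $\|g(x\pm4)-g(x)\|=O(\delta)\|g\|$. Consequently, if $\deg W\le k$ and $B=W(x)W(x+4)$, then
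\[ \av B=(1+O(\delta))\|W\|^2,\qquad \av{xB}=O(R)\av B,\qquad\av{x^2B}=O(R^2)\av B. \]
\end{lemma}

\begin{proof}
The first bound follows from the recurrence. Replacing $x$ by $x\pm4$ multiplies \eqref{eq:gen} by $1+\sum_{t\ge1}4t(\pm z)^t$. So the coefficient of $p_{j-t}$ in $p_j(x\pm4)-p_j(x)$ has absolute value $4t\binom n{j-t}^{1/2}\binom nj^{-1/2}\le4t(2\delta)^t$. Summing over $t$ gives the second bound. The rest follows from Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:triple}
Let $1\le l\le2k-1$. For $0\le i,j\le k$ put $T(i,j)=\av{p_ip_jp_l}$ and $S_i=\sum_{j<i}T(i,j)$. The following hold uniformly in $l$.
\begin{enumerate}
\item $T(i,j)\ge0$ and $S_k>0$.
\item For $K\le k$, the matrix $(T(i,j))_{i,j\le K}$, with its $(K,K)$ entry replaced by zero, has all row and column sums $O(S_K)$.
\item Fix $\gamma>0$. If $i\in\{k-1,k\}$ and $t\ge\max(1,\gamma k^{1/3})$, then
\[ \sum_{j\le k-2}T(i,j)=O\Big(\sum_{k-2-t\le j\le k-2}T(i,j)\Big). \]
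\end{enumerate}
\end{lemma}

\begin{proof}
Put $u=(j+l-i)/2$, $v=(i+l-j)/2$ and $w=(i+j-l)/2$. The binomial average of $K_iK_jK_l$ counts triples of words of weights $i,j,l$ with sum zero. This count is $n!/(u!\,v!\,w!\,(n-u-v-w)!)$ if $u,v,w$ are nonnegative integers, and zero otherwise. This proves (1), since one of $T(k,k-1)$ and $T(k,k-2)$ is positive.

Since $k\le\sqrt n$, each nonzero $T(i,j)$ is within an absolute constant factor of $T^*(i,j)=\sqrt{i!j!l!}/(u!v!w!)$. We may therefore work with $T^*$, taken to be zero where $T$ is. Comparing factorials gives
\[ T^*(i,j)\le T^*(i+1,j+1),\qquad T^*(K-1,K-1)\le2T^*(K,K-2). \]
So in (2) each off-diagonal entry is at most $T^*(K,K-|i-j|)$, and each diagonal entry is at most $2T^*(K,K-2)$. This proves (2).

If $e=i-j\ge2$ and $T^*(i,j)\ne0$, then
\[ \frac{T^*(i,j)}{T^*(i,j+2)}\le\frac{u+1}{v}\cdot\frac{w+1}{j+1}\le\exp\Big(-\frac{e-1}{u+e}-\frac uk\Big)\le\exp\Big(-\frac14\sqrt{e/k}\Big), \]
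where the last step separates the cases $u\ge\sqrt{ek}$ and $u<\sqrt{ek}$. In (3), we may assume $t<k-2$, and only one parity of $j$ contributes. The right-hand sum has at least $t/3$ terms of that parity. The omitted terms total at most $O(\sqrt{k/t})=O(t)$ times the smallest of them.
\end{proof}

We also need two bounds that remain valid up to degree $n/2$.

\begin{lemma}\label{lem:disc}
Let $L\ge1$ be an integer and $L/\sqrt n\le\zeta\le1/100$. If $z\in\mathbb C$, $|z|\le\zeta n$ and $L\le j\le n/2$, then $|\phi_j(z)|\le3\zeta^L$.
\end{lemma}

\begin{proof}
By \eqref{eq:rec}, $|\phi_j(z)|\le M_j$, where $M_0=1$, $M_1=\zeta$ and $(n-j)M_{j+1}=\zeta nM_j+jM_{j-1}$. Since $M_j\ge\zeta M_{j-1}$, we have
\[ M_{j+1}\le\zeta M_j\,\frac{1+j/(\zeta^2n)}{1-j/n}, \]
and hence $M_L,M_{L+1}\le3\zeta^L$. Next use $M_{j+1}\le\frac{\zeta n+j}{n-j}\max(M_j,M_{j-1})$. The factor is at most $1/2$ for $j\le n/4$, which gains $2^{-n/10}$ in all. It is at most $1$ for $j\le(1-\zeta)n/2$. The remaining steps lose at most $(1+2\zeta)^{\zeta n/2+1}<2^{n/10}$.
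\end{proof}

\begin{lemma}\label{lem:edge}
If $0<u\le n$ and $j\le u^2/(4n)$, then $0<\phi_j(u)\le(u/n)^j$. For all integers $0\le i,j\le n/2$, we have $|\phi_j(n-2i)|\le\exp(-ij/(6n))$.
\end{lemma}

\begin{proof}
In the first range, induction with \eqref{eq:rec} gives $u/(2n)\le\phi_{j+1}(u)/\phi_j(u)\le u/n$.

For the second claim, by \eqref{eq:recip} we may assume $i\le j$ and bound $\phi_i(y)$ at $y=n-2j$. We have $|\phi_{h+1}(y)|\le\frac{y+h}{n-h}\max(|\phi_h(y)|,|\phi_{h-1}(y)|)$. The factor is at most $1-j/n$ for $h\le j/2$, and at most $1$ for $h\le j$. Thus $|\phi_i(y)|\le(1-j/n)^{i/2}$ if $i\le\lfloor j/2\rfloor+1$, and otherwise $|\phi_i(y)|\le(1-j/n)^{\lfloor j/2\rfloor/2}$. In each case the exponent is at least $i/6$.
\end{proof}

\section{Krawtchouk decompositions of all optima}\label{sec:decomp}

\subsection{The symmetry phenomenon}
The classical way to make a code even is to delete a coordinate and append a parity bit. For a quasicode, this leaves enough slack to enlarge the part that was odd.

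\begin{theorem}\label{thm:even}
If $d$ is even, then every $(n,d)$ quasicode $A$ satisfies
\[ \sum_{i\ \mathrm{odd}}A_i\le\frac{n-2}{2}\big(\LP(n,d)-|A|\big). \]
In particular, every optimum is even and has a symmetric Krawtchouk decomposition.
\end{theorem}

\begin{proof}
The case $n=2$ is trivial, so let $n\ge3$. Split $A=E+O$ into its parts on even and odd indices, with decompositions $b^E$ and $b^O$. By \eqref{eq:recip}, $b_j=b_j^E+b_j^O$ and $b_{n-j}=b_j^E-b_j^O$. Hence $|b^O_j|\le b^E_j$.

Form $O'$ by moving a fraction $i/n$ of each $O_i$ to index $i-1$ and the rest to index $i+1$. As $O$ is supported on odd $i\ge d+1$, the vector $O'$ is supported on even $i\ge d$. By \eqref{eq:recip} and \eqref{eq:rec}, its decomposition has entries $(1-2j/n)b_j^O$. So $A'=E+\frac n{n-2}O'$ has
\[ b_j'=b^E_j+\frac{n-2j}{n-2}\,b^O_j\ge0\qquad(0<j<n), \]
and $b'_n=b'_0>0$. Thus $A'$ is an $(n,d)$ quasicode, and $\LP(n,d)\ge|A'|=|A|+\frac2{n-2}|O|$.
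\end{proof}

\begin{remark}
The constant is sharp for each odd $n\ge3$. Take $d=n-1$ and $A=(1,0,\dots,0,1)$, and use $\LP(n,n-1)=2(n-1)/(n-2)$ from \cite[Theorem 3.1]{Li}.
\end{remark}

\subsection{Extending and puncturing optima}
Let $d$ be even. The \emph{extension} of an $(n-1,d-1)$ quasicode $A'$ has entries $A'_{i-1}+A'_i$ at even $i$ and zero at odd $i$, where entries with indices out of range are zero. It is an even $(n,d)$ quasicode with the same objective value \cite[Proposition 5.2]{Li}. We now find all quasicodes with a given extension.

For an even $(n,d)$ quasicode $A$, let
\[ \mathcal M(A)=\big(K_{j-1}(i-1;n-2)\big), \]
with a row for each $0<j<n/2$ such that $b_j=0$, and a column for each $0<i<n$ such that $A_i>0$.

\begin{theorem}\label{thm:fibre}
Let $d$ be even and let $A$ be any $(n,d)$ optimum, with decomposition $b$. Then $(b_0,\dots,b_{n-1})$ is the decomposition of an $(n-1,d-1)$ optimum that extends to $A$. The optima extending to $A$ form a polytope of dimension $\dim\ker\mathcal M(A)$. Consequently, the $(n-1,d-1)$ optimum is unique if and only if $A$ is the only $(n,d)$ optimum and $\ker\mathcal M(A)=0$.
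\end{theorem}

\begin{proof}
By Theorem~\ref{thm:even}, $A$ is even. For even $i$ set $A^P_{i-1}=\frac inA_i$ and $A_i^P=\frac{n-i}nA_i$. The identity
\[ (n-j)K_j(i;n)=iK_j(i-1;n-1)+(n-i)K_j(i;n-1), \]
which follows from \eqref{eq:gen}, shows that $A^P$ has decomposition $(b_0,\dots,b_{n-1})$. Thus $A^P$ is Li's punctured quasicode, and it extends to $A$. So the two programs have the same value, and an $(n-1,d-1)$ quasicode is optimal exactly when its extension is.

Any vector extending to $A$ is obtained from $A^P$ by adding some $\psi_i$ at index $i-1$ and subtracting it at index $i$, for each even $i$ with $0<i<n$. By \eqref{eq:gen}, this changes $b_j$ by $2\Psi_j/\binom{n-1}j$ for $0<j<n$, where
\begin{equation}\label{eq:Psi}
\Psi_j=\sum_i\psi_iK_{j-1}(i-1;n-2).
\end{equation}
Since $i-1$ is odd, $\Psi_{n-j}=-\Psi_j$, whereas $b_{n-j}=b_j$. Feasibility therefore forces $\Psi_j=0$ whenever $b_j=0$. It also forces $\psi_i=0$ whenever $A_i=0$. These conditions say that $\psi\in\ker\mathcal M(A)$. Conversely, every sufficiently small vector in this kernel gives a quasicode.
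\end{proof}

\section{Uniqueness of optima}\label{sec:unique}

\subsection{Beyond the Plotkin range}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the $(n,d)$ Delsarte linear program has a unique optimum whenever $d\ge n/2-cn^{2/3}$.
\end{theorem}

In this subsection we construct a quadrature formula and a polynomial $f$ vanishing at its nodes other than $n$. We then show that $f$ has positive coefficients (Section~\ref{sec:dualfeas}) and that the quadrature satisfies all the Delsarte inequalities (Section~\ref{sec:primalfeas}), after which the theorem follows quickly.

Until then we work along an arbitrary sequence of pairs $(n,d)$ with
\begin{equation}\label{eq:regime}
n\to\infty,\qquad d\text{ even},\qquad 0\le s:=n-2d=o(n^{2/3}).
\end{equation}
Assertions are made for all sufficiently late terms. To prove them we may pass to subsequences. Implied constants and the letter $c$, which denotes a positive constant that may change between occurrences, can depend on the subsequence. All estimates are uniform in the indices $j$ and $l$.

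Let $\lambda=\min\Lambda\in\{-n,2-n\}$ and $\Lambda_s=\{n\}\cup\{x\in\Lambda:x\le s\}$. A probability measure $\mu$ on $\Lambda_s$ is \emph{exact to degree $m$} if $\int g\,d\mu=\av g$ whenever $\deg g\le m$. Such a measure exists for $m=1$. If one exists for a given $m$, then, since $(n-x)(x-s)\le0$ on $\Lambda_s$,
\begin{equation}\label{eq:ray}
\av{(x-s)h^2}\le\frac1n\av{x(x-s)h^2}\qquad(\deg h\le m/2-1).
\end{equation}
Taking $h=p_t+p_{t-1}$ with $1\le t\le\min(\sqrt n,m/2-1)$ gives $s\ge a_t-O(t)\ge\frac12\sqrt{nt}$. Hence there is a largest such $m$, and $m=O(1+s^2/n)$. Fix this $m$, put $k=\lceil m/2\rceil$, and define $R$ and $\delta$ as in Section~\ref{sec:prelim}. We have
\begin{equation}\label{eq:small}
k=o(n^{1/3}),\qquad\delta k=o(1),\qquad s\ge R/4\ \text{ if }k\ge3,
\end{equation}
the last by taking $t=k-2$.

The next construction is a standard one for discrete moment problems; compare \cite{Pre}.

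\begin{lemma}\label{lem:quad}
There are a measure $\mu$ on $\Lambda_s$, exact to degree $m$, and a monic polynomial $f$ of degree $m$ with the following properties. The polynomial $f$ is nonpositive on $\Lambda_s\setminus\{n\}$ and has $m$ distinct zeros there. The measure $\mu$ is supported on these zeros and $n$. Finally,
\begin{equation}\label{eq:excess}
\int x^{m+1}d\mu-\av{x^{m+1}}=\av{(n-x)f}>0.
\end{equation}
\end{lemma}

\begin{proof}
As $\mu$ ranges over the measures exact to degree $m$, the left side of \eqref{eq:excess} fills an interval $[e_-,e_+]$. By maximality of $m$, this interval omits $0$. Apply linear programming duality at each endpoint, choosing a vertex of the dual polyhedron. We obtain polynomials $\Pi_\pm$ with leading terms $\mp x^{m+1}$, each nonnegative on $\Lambda_s$ with $m+1$ distinct zeros there, such that $e_\pm=\pm\av{\Pi_\pm}$.

Since $\Pi_+(n)\ge0$, the point $n$ must be a zero of $\Pi_+$. Then $\Pi_+\ge0$ on $[s,n]$, hence on $\Lambda$. So $e_+\ge0$, and therefore $e_->0$. Thus $\Pi_-$ is negative somewhere in $(s,n)$, which forces $\Pi_-(n)=0$. Write $\Pi_-=(x-n)f$, let $\mu$ attain $e_-$, and use complementary slackness.
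\end{proof}

Every point of $\Lambda_s\setminus\{n\}$ at which $f\ne0$ has an odd number of zeros of $f$ above it. So the zeros consist of $s$, of $k-1$ disjoint \emph{pairs} $\{y,y-4\}$, and, if $m$ is even, of $\lambda$. Passing to a subsequence, we may assume that one of the following holds.
\begin{itemize}
\item[(I)] All zeros of $f$ are $o(n)$. In this case $m$ is odd.
\item[(II)] The least zero is at most $-\varepsilon n-4$, for a fixed $\varepsilon>0$.
\end{itemize}
Let $\Omega_0$ be $\{\lambda\}$ if $m$ is even and empty if $m$ is odd. In case (II), let $\Omega_1$ be $\{\lambda\}$ if $m$ is even and the lowest pair if $m$ is odd. For $\Omega\in\{\Omega_0,\Omega_1\}$, write
\[ f=(x-s)U(x)U(x+4)\prod_{y\in\Omega}(x-y),\qquad w=\Big(1-\frac xn\Big)\prod_{y\in\Omega}\Big(1-\frac xy\Big), \]
where $U$ is monic of degree $r-1$. Then $m=2r-1+|\Omega|$, and $r=k$ when $\Omega=\Omega_0$. The weight $w$ is nonnegative on $\Lambda$ and is $O(1)$ on $[-n,n]$. By Lemma~\ref{lem:shift}, $\|(w-1)h\|=O(\delta)\|h\|$ when $\deg h\le k$. Put
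\[ P=(x-s)U(x),\qquad Q=(x-s)U(x+4),\qquad\alpha=P_{r-1}/P_r,\qquad\theta=(1+\alpha^2)^{-1/2}. \]
The zeros of $P$ sum to $-\alpha a_r$.

\begin{lemma}\label{lem:nodes}
The following hold.
\begin{enumerate}
\item $\sum_{j\le r-2}P_j^2=O(\delta^2)\|P\|^2$, and likewise for $Q$.
\item $s\le2a_k+O(\delta R)$. All zeros of $f$ are $O(R)$, except for $\lambda$ if $m$ is even, and possibly the lowest pair if $m$ is odd.
\item $\alpha\ge-O(1)$. If $\Omega=\Omega_1$, then $\alpha=O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) At each support point $x$ of the measure $w\mu$, either $P(x)=0$ or $P(x+4)=0$. Hence $|P|\le|\Delta P|$ there, where $\Delta P=P(x+4)-P(x)$ has degree $r-1$. For $\deg h\le r-2$, exactness and Cauchy--Schwarz give
\[ |\av{wPh}|=\Big|\int wPh\,d\mu\Big|\le\av{w(\Delta P)^2}^{1/2}\av{wh^2}^{1/2}=O(\delta)\|P\|\|h\|. \]
Removing $w$ from the left side introduces an error of the same order. For $Q$, use the shift by $-4$.

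(2) By \eqref{eq:excess}, $s\av{wU(x)U(x+4)}<\av{wxU(x)U(x+4)}$. By Lemma~\ref{lem:shift}, the first average is $(1+O(\delta))\|U\|^2$ and the second is $\av{xU^2}+O(\delta R)\|U\|^2$. Since $\av{xU^2}\le2a_k\|U\|^2$, the bound on $s$ follows.

For the other zeros we may assume $k\ge2$. Count $\{s+4,s\}$ as a further pair. Omit the lowest pair if $m$ is even, and the two lowest if $m$ is odd. Let $B$ be the monic polynomial whose zeros are the remaining pairs. Then $B\ge0$ on $\Lambda$ and $\deg B\le m-2$. By Lemma~\ref{lem:shift}, the nonnegative measure $B\mu$ has mass $\av B>0$ and second moment $O(R^2)\av B$. So it has a support point of size $O(R)$, which must belong to an omitted pair. Thus the highest omitted pair, and every zero above it, lies in $[-O(R),s+4]$.

(3) Let $z=CR$ for a large constant $C$. The recurrence gives $p_{j+1}(z)\ge2p_j(z)>0$ for $j<r$, and $p_r(z)=O(p_{r-1}(z))$. By (1), a positive multiple of $P$ equals $\theta(p_r+\alpha p_{r-1})$ plus lower terms of norm $O(\delta)$. Since $P(z)>0$, dividing by $p_{r-1}(z)$ gives $\theta(\alpha+O(1))+O(\delta)>0$. Hence $\alpha\ge-O(1)$. If $\Omega=\Omega_1$, then (2) also gives $(-1)^rP(-z)>0$, and the same argument bounds $\alpha$ above.
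\end{proof}

\subsection{Positivity of the dual polynomial}\label{sec:dualfeas}
We regard multiplication by $x$ as a tridiagonal matrix, as in the spectral approach of Barg and Nogin \cite{BN}.

\begin{proposition}\label{prop:pos}
Under \eqref{eq:regime}, we eventually have $f_l>0$ for all $0\le l\le m$.
\end{proposition}

\begin{proof}
Take $\Omega=\Omega_0$, so that $r=k$, and let $g=(x-s)U(x)U(x+4)$. We claim that
\begin{equation}\label{eq:gpos}
g_l>0\qquad(1\le l\le2k-1).
\end{equation}
This implies the proposition. Indeed, exactness gives $f_0=\mu(n)f(n)\ge0$. If $m$ is odd, then $f=g$. If $m$ is even, then $f_l=a_lg_{l-1}+|\lambda|g_l+a_{l+1}g_{l+1}$, which is positive for $2\le l\le m$. Moreover, $f_0\ge0$ gives $g_0\ge-a_1g_1/|\lambda|$, so $f_1\ge(|\lambda|-n/|\lambda|)g_1>0$. In both cases \eqref{eq:excess} gives $nf_0>a_1f_1>0$.

The claim is clear for $k=1$, so let $k\ge2$. Rescale $P$ and $Q$ so that $P_k=Q_k=\theta$. Then $P_{k-1}=\alpha\theta$, and comparing sums of zeros gives $Q_{k-1}=\alpha\theta+O(\delta)$. The lower parts of both polynomials have norm $O(\delta)$. Let $V=a_kQ/(x-s)$. Then $g$ is a positive multiple of $PV$, and
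\begin{equation}\label{eq:V}
a_kQ_j=a_jV_{j-1}+a_{j+1}V_{j+1}-sV_j.
\end{equation}
In particular $V_{k-1}=\theta$, and $V_{k-2}$ and $V_{k-3}$ are $O(1)$.

\emph{Step 1: the norm of $V$.} Suppose $k\ge3$ and $\deg h\le k-3$. Let $\tilde h=\sum_j|h_j|p_{j+1}$. Since $a_j/a_{j+1}\le1-1/(4k)$ for $j<k$, \eqref{eq:ray} gives
\[ \av{xh^2}\le\Big(1-\frac1{4k}\Big)\av{x\tilde h^2}\le\Big(1-\frac1{4k}\Big)(s+O(\delta R))\|h\|^2. \]
By \eqref{eq:small}, it follows that
\begin{equation}\label{eq:gap}
\av{(s-x)h^2}\ge\frac{cR}k\|h\|^2\qquad(\deg h\le k-3).
\end{equation}
Take $h=\sum_{j\le k-3}V_jp_j$. Multiplying \eqref{eq:V} by $V_j$ and summing over $j\le k-3$ shows that the left side of \eqref{eq:gap} is $O(R)+O(\delta R)\|h\|$. Hence $\|V\|=O(\sqrt k)$. This also holds for $k=2$.

\emph{Step 2: the leading coefficients.} By \eqref{eq:excess}, $0<\av{wPV}=\alpha\theta^2+O(\delta\sqrt k)$. Since $\alpha\ge-O(1)$, we obtain
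\begin{equation}\label{eq:alpha}
\alpha\ge-O(\delta\sqrt k).
\end{equation}
Next we show that $V_{k-2}\ge c$. By \eqref{eq:V}, $a_{k-1}V_{k-2}=a_kQ_{k-1}+s\theta$. This suffices if $\alpha\ge1$. If $\alpha<1$, then $\theta\ge1/\sqrt2$, and it suffices when $k\ge3$ because $s\ge R/4$. If $\alpha<1$ and $k=2$, use instead $sV_0=a_1\theta+O(\delta R)$ and $0\le s=O(R)$.

\emph{Step 3: the other coefficients.} Let $t=\max(2,\lfloor\gamma k^{1/3}\rfloor)$ for a small constant $\gamma>0$. We show that
\begin{equation}\label{eq:Vpos}
V_j\ge c\quad\text{for }\max(0,k-2-t/2)\le j\le k-2,\qquad V_j\ge-o(1)\quad\text{for all }j.
\end{equation}
By Step 2 we may assume $k\ge3$. For $j\le k-2$ put $y_j=\max(0,1-(k-2-j)/t)^2$. We claim that
\[ sy_j\le a_jy_{j-1}+a_{j+1}y_{j+1}\qquad(0\le j\le k-3). \]
Only indices with $y_j>0$ need checking. If $t=2$, the inequality is $s/4\le a_{k-2}$, which follows from Lemma~\ref{lem:nodes}(2) and $a_{k-2}\ge a_k/\sqrt3$. If $t>2$, the right side is at least $a_j(2y_j+2/t^2)$. Here $a_j\ge R/2$ and $s-2a_j\le O(Rt/k)$, so the inequality holds once $\gamma$ is small.

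Now let $h$ have coefficients $h_j=\max(0,V_{k-2}y_j-V_j)$ for $j\le k-2$. Then $\deg h\le k-3$. Whenever $h_j>0$, the last inequality and \eqref{eq:V} give
\[ sh_j-a_jh_{j-1}-a_{j+1}h_{j+1}\le a_kQ_j. \]
Multiply by $h_j$, sum, and apply \eqref{eq:gap}. We get $\|h\|=O(\delta k)=o(1)$, which proves \eqref{eq:Vpos}.

\emph{Step 4: the product.} Fix $1\le l\le2k-1$, and put $Y_i=\sum_jV_jT(i,j)$ in the notation of Lemma~\ref{lem:triple}. By \eqref{eq:Vpos} and Lemma~\ref{lem:triple}(3),
\[ Y_k\ge c\theta S_k>0,\qquad Y_{k-1}\ge cS_{k-1}\ge0. \]
The operator norm of a nonnegative symmetric matrix is at most its largest row sum. So Lemma~\ref{lem:triple}(2) with $K=k-1$, together with Step 1, gives
\[ \av{PVp_l}=\theta Y_k+\alpha\theta Y_{k-1}+O(\delta\sqrt k\,S_{k-1}). \]
If $\alpha\ge1$, the second term absorbs the error and the first is positive. If $\alpha<1$, the first term is at least $cS_k$. Lemma~\ref{lem:triple}(2) with $K=k$ gives $S_{k-1}=O(S_k)$ and $Y_{k-1}=O(\sqrt k\,S_k)$. By \eqref{eq:alpha}, the other two terms therefore total at least $-O(\delta k)S_k=-o(S_k)$. This proves \eqref{eq:gpos}.
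\end{proof}

\subsection{Feasibility of the quadrature}\label{sec:primalfeas}
Let $\beta_j=\int\phi_j\,d\mu$. Exactness gives $\beta_1=\dots=\beta_m=0$, and \eqref{eq:excess} gives $\beta_{m+1}>0$.

\begin{proposition}\label{prop:feas}
Under \eqref{eq:regime}, we eventually have $\beta_j\ge0$ for all $0\le j\le n$.
\end{proposition}

\begin{proof}
Since $\mu$ is supported on $\Lambda$, we have $\beta_{n-j}=\beta_j$. So assume $m+2\le j\le n/2$. Take $\Omega=\Omega_0=\emptyset$ in case (I) and $\Omega=\Omega_1$ in case (II). Put
\[ W=n^{-r}(x-s-4)U(x),\qquad B=W(x)W(x+4),\qquad\tau=B\mu/\av B. \]
Then $B\ge0$ on $\Lambda$, and $\tau$ is a nonnegative measure on $\{n\}\cup\Omega$. The top coefficient $W_r$ is at least $n^{-r}$, so $\av B\ge\frac12n^{-2r}$.

We first choose a scale $\zeta=o(1)$, with $\zeta\ge n^{-1/6}$, such that all zeros of $B$ are $o(\zeta n)$ and
\begin{equation}\label{eq:Bsize}
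B(z)=(1+o(1))(z/n)^{2r}\qquad(z\in\mathbb C,\ |z|\ge\zeta n).
\end{equation}
In case (I), the absolute values of the zeros sum to $O(kR)+o(n)=o(n)$, so it suffices to let $\zeta$ tend to zero slowly. In case (II), Lemma~\ref{lem:nodes} shows that the zeros of $B$ and their sum $\sigma$ are all $O(R)$. Thus, for $|z|\ge n^{5/6}$,
\begin{equation}\label{eq:rho}
\rho(z):=\frac{(z/n)^{2r}}{B(z)}=\exp\Big(O\Big(\frac R{|z|}+\frac{kR^2}{|z|^2}\Big)\Big),
\end{equation}
and we take $\zeta=n^{-1/6}$.

Let $H$ be the quotient of $\phi_j$ on division by $B$. Then
\[ H(x)=\frac1{2\pi\mathrm i}\oint\frac{\phi_j(z)\,dz}{B(z)(z-x)} \]
over any circle enclosing $x$ and the zeros of $B$. Suppose $j\ge2r+t$, where $t\in\{1,3\}$; this always holds for $t=1$. If $|x|\le2\zeta n$, use the circle $|z|=3\zeta n$. Otherwise shrink the circle to $|z|=\zeta n$, picking up the residue at $x$. Lemma~\ref{lem:disc} with $L=2r+t$ and \eqref{eq:Bsize} give
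\begin{equation}\label{eq:H}
H(x)=\begin{cases}O(\zeta^t),&|x|\le2\zeta n,\\ \phi_j(x)/B(x)+G(x),&|x|>2\zeta n,\end{cases}
\end{equation}
where $G(x)=O(\zeta^t)$ and $G'(x)=O(\zeta^t/|x|)$.

Averaging over $\Lambda$ and using Hoeffding's inequality, we find
\[ \av{BH}=O(\zeta)\av B+O(\exp(-2\zeta^2n))=o(\av B). \]
The remainder $\phi_j-BH$ has degree at most $2r-1\le m$, and $\av{\phi_j}=0$. Hence
\begin{equation}\label{eq:beta}
\beta_j/\av B=\int H\,d\tau+o(1).
\end{equation}

\emph{Case (I).} Here $\deg B=m+1$, so $\tau(n)>1$ by \eqref{eq:excess}. Since $H(n)=1+o(1)$, we get $\beta_j>0$.

\emph{Case (II).} Now $\deg B\le m$, so $\tau$ is a probability measure. Denote the points of $\Omega$ by $-u$, so that $\varepsilon n\le u\le n$. Put
\[ \kappa=\av B^{-1}\int(x/n)^{2r+1}d\mu. \]
This is zero if $m=2r+1$, and positive by \eqref{eq:excess} if $m=2r$. Comparing $\int xB\,d\mu$ with $\av{xB}=O(R)\av B$ gives
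\begin{equation}\label{eq:mean}
\tau(n)=\sum_u\frac un\,\tau(-u)+\kappa+O(\delta).
\end{equation}
In particular $\tau(n)\ge c$. We also have
\begin{equation}\label{eq:far}
\phi_j(u)\ge-(1-c)(u/n)^{2r+1},\qquad\text{and}\qquad\phi_j(u)\le(u/n)^{2r+3}\ \text{ if }j\ge2r+3.
\end{equation}
These are clear if $u=n$, and follow from the first part of Lemma~\ref{lem:edge} if $j\le\varepsilon^2n/4$. Otherwise $u=n-2i$ with $i\ge1$, and the second part gives $|\phi_j(u)|\le\exp(-\varepsilon^2i/24)$, whereas $(u/n)^{2r+3}=\exp(-O(ki/n))$.

If $j$ is even, \eqref{eq:H} and \eqref{eq:far} give $H(-u)\ge-(1-c)u/n-o(1)$. Then \eqref{eq:beta} and \eqref{eq:mean} give $\beta_j/\av B\ge c\tau(n)-o(1)>0$.

Suppose finally that $j$ is odd, so $j\ge2r+3$. The error in \eqref{eq:beta} is now too large, because $\beta_j$ vanishes when $\mu$ is symmetric. We compare $\mu$ with its reflection $\mu'$ in the origin instead. Put $\tau'=B\mu'/\av B$, a signed measure, and $\eta=\tau-\tau'$. For any polynomial $h$, the integral $\av B\int h\,d\eta$ is twice the $\mu$-integral of the odd part of $hB$. The odd moments of $\mu$ below degree $2r+1$ vanish, so
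\begin{equation}\label{eq:eta}
\int d\eta=0,\qquad\int\frac xn\,d\eta=2\kappa,\qquad\int\frac{x^2}{n^2}\,d\eta=-\frac{2\sigma\kappa}n,\qquad\int H\,d\eta=\frac{2\beta_j}{\av B}.
\end{equation}

Let $\omega=1-x^2/n^2$, and let $\ell$ be the linear function agreeing with $H$ at $\pm n$. We use \eqref{eq:H} with $t=3$, noting that $\zeta^3\le\delta$. By \eqref{eq:rho} and Cauchy's estimate, $\rho=1+O(\delta)$ and $\rho'=O(\delta/n)$ for $|x|\ge\varepsilon n$. Hence $\ell(x)=(1+O(\delta))x/n+O(\delta)$, and
\begin{equation}\label{eq:bulk}
|H(x)-\ell(x)|\le O(\delta)\,\omega(x)\qquad\text{for }x=O(R).
\end{equation}
Consider $F(x)=(x/n)^3\rho(x)+G(x)-\ell(x)$ on $\varepsilon n\le|x|\le n$. It vanishes at $\pm n$, and its derivative differs from that of $(x/n)^3-x/n$ by $O(\delta/n)$. So $F(x)=(-x/n+O(\delta))\omega(x)$. By \eqref{eq:far},
\begin{equation}\label{eq:signs}
(H-\ell)(-u)\ge F(-u)\ge\tfrac\varepsilon2\,\omega(u),\qquad(H-\ell)(u)\le F(u)\le0.
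\end{equation}

Let $D=\int\omega\,d\tau\ge0$, and let $N$ be the mass of the negative part of $\tau'$. By \eqref{eq:eta}, $\int\omega\,d|\tau'|\le D+O(\delta\kappa)+2N$. The measure $\tau'$ is supported on $-n$, on the points $u$ (where it is nonnegative), and on points of size $O(R)$. Writing $H=\ell+(H-\ell)$ and using \eqref{eq:eta}--\eqref{eq:signs}, we obtain
\begin{equation}\label{eq:final}
\frac{2\beta_j}{\av B}\ge(2-o(1))\kappa+\frac\varepsilon2D-O(\delta)\int\omega\,d|\tau'|\ge c(\kappa+D)-O(\delta N).
\end{equation}

If $n$ is even, then $-\Lambda=\Lambda$, so $N=0$ and we are done. If $n$ is odd, use the pointwise bound $B\ge-\frac14(W(x+4)-W(x))^2$. As $\mu'$ has the same moments as $\mu$ up to degree $m$, Lemma~\ref{lem:shift} gives $N=O(\delta^2)$. Thus $\delta N=O(\delta k/n)=o(1/n)$. On the other hand, every $u$ is now at most $n-2$, so $nD\ge2\tau(\Omega)$. By \eqref{eq:mean}, $\kappa\ge1-2\tau(\Omega)-o(1)$. Hence $\kappa+D\ge(1-o(1))/n$, and \eqref{eq:final} is positive.
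\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are $c_1>0$ and $n_0$ such that $m<n/2$, and the conclusions of Lemma~\ref{lem:quad} and Propositions~\ref{prop:pos} and~\ref{prop:feas} hold, whenever $d$ is even, $n\ge n_0$ and $0\le n-2d\le c_1n^{2/3}$. Otherwise there would be a sequence of counterexamples satisfying \eqref{eq:regime}.

For such a pair, $\mu(n)=\av f/f(n)>0$. By Proposition~\ref{prop:feas}, $A^*_i=\mu(n-2i)/\mu(n)$ defines an even quasicode, with $|A^*|=f(n)/\av f$. Any even $(n,d)$ quasicode $A$ satisfies
\[ f(n)\ge\sum_iA_if(n-2i)=\av f\,|A|+\sum_{l=1}^m\binom nl^{1/2}f_lb_l\ge\av f\,|A|. \]
All optima are even by Theorem~\ref{thm:even}, so $A^*$ is optimal and every optimum gives equality throughout. By Proposition~\ref{prop:pos}, every optimum then has $b_1=\dots=b_m=0$. Its entries other than $A_0$ are supported at the $m$ zeros of $f$. Since $b_0$ is also fixed, these conditions form a nonsingular Vandermonde system, and $A=A^*$.

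The matrix $\mathcal M(A^*)$ has at most $m$ columns. Its rows $j=1,\dots,m$ evaluate polynomials of degrees $0,\dots,m-1$ at distinct points. So its kernel is zero, and the $(n-1,d-1)$ optimum is unique by Theorem~\ref{thm:fibre}.

Choose $c>0$ with $2c\le c_1$ and $2cn_0^{2/3}<1$. The pairs with $d\ge n/2-cn^{2/3}$ that remain either have $2\lceil d/2\rceil>n-d$, where uniqueness is \cite[Theorem 3.1]{Li}, or have $n=2d$ with $d$ even. In the latter case, take $A_0^*=A^*_n=1$ and $A^*_d=2n-2$, with all other entries zero. This is a quasicode by \eqref{eq:centre}, and the argument above applies with $f=x(x+n)=n+n^2\phi_1+n(n-1)\phi_2$.
\end{proof}

\begin{remark}
For even $d$, $n\ge n_0$ and $0\le n-2d\le c_1n^{2/3}$, the proof gives $\LP(n,d)=\LP(n-1,d-1)=f(n)/\av f$. It also shows that the $(n,d)$ optimum has only $O(1+(n-2d)^2/n)$ nonzero entries.
\end{remark}

\subsection{The cases $d=3$ and $d=4$}\label{sec:four}
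For small distances it is easier to work with the decomposition. Given an even $(n,d)$ quasicode $A$, let $\nu$ be the measure with mass $\binom njb_j/b_0$ at $n-2j$, and let $|\nu|$ be its total mass. Orthogonality gives
\[ |A|=\frac{2^n}{|\nu|},\qquad A_i=\frac1{|\nu|}\binom ni\int\phi_i\,d\nu. \]
The measures that arise are exactly the symmetric nonnegative measures on the grid $\{n,n-2,\dots,-n\}$ that have mass $1$ at each of $\pm n$ and satisfy $\int\phi_i\,d\nu\ge0$ for even $i$, with equality when $0<i<d$.

Suppose that $g$ is even and nonnegative on the grid, and that its coefficient of $\phi_i$ is nonpositive for each $i\ge d$. Then every such measure satisfies
\begin{equation}\label{eq:cert}
2g(n)\le\int g\,d\nu\le\av g\,|\nu|.
\end{equation}
Recall that $\phi_n(n-2j)=(-1)^j$.

\begin{theorem}\label{thm:four}
If $d\in\{3,4\}$, the Delsarte linear program has a unique optimum for every length $n\ge d$.
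\end{theorem}

\begin{proof}
Let $d=4$. By Theorem~\ref{thm:even}, we need only consider even quasicodes. Use the following functions in \eqref{eq:cert}.
\[
\begin{array}{c|c|c|c}
n&g&2g(n)/\av g&\text{masses of $\nu$ away from }\pm n\\\hline
0\bmod4&x^2&2n&2n-2\text{ at }0\\
\text{odd}&x^2-1&2n+2&n\text{ at each of }\pm1\\
2\bmod4&x^2-2-2\phi_n&2n+4&n+2\text{ at }0,\ \ n/2\text{ at each of }\pm2
\end{array}
\]
Equality in \eqref{eq:cert} requires $\nu$ to be supported on $\pm n$ and the zeros of $g$. In the last row it also requires $\int\phi_n\,d\nu=0$. Together with the total mass, these conditions force the listed measure.

For even $i$, the integrals $\int\phi_i\,d\nu$ of the three listed measures are
\[ 2+(2n-2)\phi_i(0),\qquad2+2n\phi_i(1),\qquad2+(2n+2-2i)\phi_i(0). \]
They vanish at $i=2$. They are nonnegative for $2<i<n$ by \eqref{eq:centre}, and for even $i=n$ because $\phi_n(0)=(-1)^{n/2}$. So each listed measure gives the unique optimum $A$.

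To treat $(n-1,3)$, let $\psi\in\ker\mathcal M(A)$, extended by zero, and define $\Psi$ by \eqref{eq:Psi}. Krawtchouk inversion at length $n-2$ gives
\[ 2^{n-2}\psi_i=\sum_{j=1}^{n-1}K_{i-1}(j-1;n-2)\Psi_j. \]
Since $A_2=0$, we have $\psi_2=0$, and so $\sum_j(n-2j)\Psi_j=0$. By the table, at most one $j$ with $0<j<n/2$ has $b_j>0$. As $\Psi_{n-j}=-\Psi_j$, it follows that $\Psi=0$, and hence $\psi=0$. Theorem~\ref{thm:fibre} completes the proof.
\end{proof}

\section{Non-uniqueness of optima}\label{sec:non}

\subsection{The primal program with $d=5$}
Theorem~\ref{thm:fibre} produces multiple optima whenever $\mathcal M(A)$ has more columns than rows. We show that this happens often at distance $6$. The certificate below is of the kind used in \cite{RV,Liu}.

\begin{theorem}\label{thm:five}
Fix $0<\varepsilon<2$. Let $u$ be a sufficiently large even integer, and suppose that $n\equiv u+2\pmod4$ and $u^2<n\le u^2+(2-\varepsilon)u$. Then the $(n-1,5)$ program has more than one optimum. In particular, the odd lengths at which uniqueness fails for $d=5$ have lower density at least $1/4$ among the odd integers.
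\end{theorem}

\begin{proof}
We use the notation of Section~\ref{sec:four} for the $(n,6)$ program. The function $\phi_n$ equals $-1$ at $\pm u$, and $1$ at $\pm(u\pm2)$ and $\pm n$. Hence
\[ g=\big(x^2-(u-2)^2\big)\big(x^2-(u+2)^2\big)+8(u^2-1)(1-\phi_n) \]
is nonnegative on the grid, vanishes where $|x|\in\{u-2,u,u+2\}$, and satisfies \eqref{eq:cert}. From $\av{x^2}=n$ and $\av{x^4}=3n^2-2n$ we get $\av g=2n^2+(n-u^2)^2-10n+8$. Therefore $Z:=2g(n)/\av g=(1+o(1))n^2$.

Let $\nu$ be the symmetric measure with mass $1$ at each of $\pm n$, and total masses $M_-$, $Z/2$, $M_+$ on $|x|=u-2$, $u$, $u+2$ respectively, where
\[ M_++M_-=Z/2-2,\qquad4u(M_+-M_-)=Z(n-u^2-2)-2n^2+2u^2+8. \]
Then $|M_+-M_-|\le(\frac12-\frac\varepsilon4+o(1))Z$, so $M_\pm>0$. By construction,
\[ |\nu|=Z,\qquad\int\phi_n\,d\nu=0,\qquad\int x^2d\nu=nZ,\qquad\int g\,d\nu=\av gZ. \]
These imply $\int\phi_2\,d\nu=\int\phi_4\,d\nu=0$.

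We check that $\int\phi_i\,d\nu>0$ for even $i$ with $6\le i\le n-2$. For $6\le i\le n-6$, Lemma~\ref{lem:disc} with $L=6$ and $\zeta=6/\sqrt n$, together with \eqref{eq:recip}, gives $\phi_i=O(n^{-3})$ at the six inner atoms. So the integral is $2+o(1)$. For $i=n-4$, we have $\phi_{n-4}=\phi_n\phi_4$ on the grid. At each inner atom $\phi_4=(-2+o(1))/n^2$, and the $\phi_n\nu$-mass of these atoms is $-2$. So the integral is again $2+o(1)$. Finally,
\[ n(n-1)\int\phi_{n-2}\,d\nu=\int\phi_n\cdot(x^2-n)\,d\nu=Z(n-u^2)>0. \]

Thus $\nu$ defines an even quasicode $A$, which is optimal by \eqref{eq:cert} and Theorem~\ref{thm:even}. The matrix $\mathcal M(A)$ has $n/2-3$ columns and $n/2-4$ rows, so Theorem~\ref{thm:fibre} gives non-uniqueness.

Of the $2u+2$ even integers in $(u^2,(u+2)^2]$, we have covered $(2-\varepsilon)u/4+O(1)$. Since $\varepsilon$ is arbitrary, the density claim follows.
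\end{proof}

\subsection{The dual program with even $d$}

\begin{theorem}\label{thm:dual}
If $d$ is even, the dual of the $(n,d)$ Delsarte linear program has a unique optimum if and only if $n=d=2$.
\end{theorem}

\begin{proof}
For $n=d=2$, we minimize $1+2c_1+c_2$ subject to $1-2c_1+c_2\le0$, and the only optimum is $(1,\frac12,0)$.

Let $n\ge3$. By strict complementarity \cite{GT}, there are a primal optimum $A$ and a dual optimum $c^*$ with the following two properties. For $j\ge1$, we have $c_j^*>0$ exactly when $b_j=0$. For $i\ge d$, the dual constraint at $i$ is strict exactly when $A_i=0$. By Theorem~\ref{thm:even}, all dual constraints at odd $i$ are strict, and $c_n^*=0$.

We claim that $c^*_j>0$ for some $j\notin\{0,n/2,n\}$. Otherwise feasibility forces $n$ to be even, and $\sum_jc_j^*K_j(i)=1$ at every odd $i$ by \eqref{eq:recip}. Hence $d=n$ and $A=(1,0,\dots,0,1)$. But then $b_1=0$, so $c^*_1>0$, a contradiction.

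Move a small amount from $c^*_j$ to $c^*_{n-j}$. By \eqref{eq:recip}, this changes neither the objective nor the constraints at even $i$, and the constraints at odd $i$ remain strict. This gives a second optimum.
\end{proof}

Our results do not settle the primal problem for general $5\le d<n/2-cn^{2/3}$, or the dual problem for general odd $d$. All examples of primal non-uniqueness here and in \cite{Li} have odd $d$, which suggests the following question.

\begin{question}
Is the optimum of the Delsarte linear program unique whenever $d$ is even?
\end{question}

\end{document}
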